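# Near-Optimal Generalization Errors for Distribution-free Quantile Forecasting

Claude

*Autonomous unpublished manuscript*

## Abstract

Many probabilistic forecasters output a non-crossing quantile function and are trained with the continuous ranked probability score (CRPS). Park et al. (2022) bound their generalization error by a temporal discrepancy, a global Rademacher complexity and a square-root confidence term. We localize all three terms, for every bounded class of quantile functions and with no density, margin or correct-specification assumption. The new complexity is the offset Rademacher complexity of one convex set of scalar predictions, obtained by averaging the class over quantile levels. It enters with no logarithmic factor and no factor for the number of knots. A mixture of two fitted models attains the bound, and empirical risk minimization attains it up to a small multiple of the approximation error. For independent series, a squared Hellinger distance replaces the discrepancy. Finally, we prove that the bound is minimax optimal up to one logarithm under every convex constraint on the quantile levels that allows constant forecasts.

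## 1 INTRODUCTION

Decisions based on a forecast often need its whole distribution. Sequence-to-sequence (Seq2Seq) quantile models provide one without choosing a likelihood. The Incremental (Spline) Quantile Functions, I(S)QF, of Park et al. (2022) also guarantee that the predicted quantiles never cross. Consider $m$ series bounded by $D$, a horizon $\tau$ and a class $\mathcal Q$. Their main theorem bounds the conditional excess CRPS of empirical risk minimization (ERM), with probability $1-\delta$, by

$$2\Delta+2\mathfrak R_{m\tau}(\mathcal Q)+4D\sqrt{\frac{\log(1/\delta)}{m\tau}},\tag{1}$$

where $\Delta$ measures non-stationarity and $\mathfrak R_{m\tau}$ is a Rademacher complexity.

This bound never falls below the square-root rate, and the two usual routes to faster rates each meet an obstacle. At a single quantile level the model is simple, but the loss has no curvature without a condition on the target's distribution. As a function of the distribution function the CRPS is a square loss, but the model then becomes a function-valued, generally non-convex class whose dimension grows with the number of knots.

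In this paper, we prove a contraction inequality that uses the curvature of the second view and the complexity of the first. We combine it with a two-fit forecaster (in Section 3) to obtain a bound that recovers (1) up to constants and can be quadratically smaller (in Sections 4.1 and 4.2). For example, take independent stationary series and a bounded linear output layer on $p$ features. The error is then $O(D(p+\log(1/\delta))/m)$ for any number of knots, even if the model is wrong. We also give a lower bound for each convex constraint separately (in Section 4.3). All proofs are in the supplementary material.

### 1.1 Related Works

**Theoretical Analysis on Forecasting.** Discrepancy bounds for non-stationary series were developed by Kuznetsov and Mohri (2015) and, for Seq2Seq models, by Mariet and Kuznetsov (2019). Our setting is that of Park et al. (2022). The idea of localizing a discrepancy appears in domain adaptation (Zhang et al., 2020).

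**Quantile and Distributional Regression.** For independent data, Dombry and Zaoui (2024) give square-root bounds for CRPS minimization. Pic et al. (2023) and Kunkel et al. (2026) find minimax rates under smoothness of the conditional law. Fast rates are known for particular neural networks. The bound of Shen et al. (2025) is proportional to the number of levels. The oracle inequality of Chai et al. (2026) depends on the size of the whole network, has a logarithmic factor, and multiplies the approximation error by a constant.

The closest general result is that of Madrid Padilla et al. (2025). It bounds the excess CRPS by a local Gaussian complexity when the true *distribution function* satisfies a convex constraint at each threshold. That problem splits into least-squares problems, whereas constraints on *quantiles* give no such splitting. To our knowledge, no general localized bound was known for them without conditions on the target's distribution.

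**Localization and Aggregation.** Local and offset Rademacher complexities are due to Bartlett et al. (2005) and Liang et al. (2015). Our forecaster adapts the star and midpoint estimators (Audibert, 2007; Kanade et al., 2024) and the penalty of Q-aggregation (Lecué and Rigollet, 2014). These methods give fast rates under misspecification, but applied directly to the CRPS they measure the size of the class of whole distribution functions. Our new ingredient is Lemma 1. The lower bound combines the local packing method (Yang and Barron, 1999; Neykov, 2023) with chaining under varying distances, as for Bernoulli processes (Talagrand, 2021).

## 2 PRELIMINARIES

Throughout, $c,C>0$ are universal constants whose values may change. We assume that the stated minima are attained and that suprema can be restricted to countable subclasses.

### 2.1 Quantile Functions and the CRPS

A quantile function is a non-decreasing map $q:(0,1)\to[-D,D]$. Its distribution function is $F_q(s)=|\{\alpha:q(\alpha)\le s\}|$. With $\rho_\alpha(u)=u(\alpha-\mathbf 1\{u<0\})$, the CRPS has the two standard forms

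$$L(q,z)=\int_0^1 2\rho_\alpha(z-q(\alpha))\,d\alpha=\int\big(F_q(s)-\mathbf 1\{z\le s\}\big)^2ds.\tag{2}$$

The Cramér distance $d(q,r)=\|F_q-F_r\|_{L^2}$ satisfies $d^2\le 2D$ and

$$\int_0^1|q-r|\,d\alpha=\|F_q-F_r\|_{L^1}\le\sqrt{2D}\,d(q,r).\tag{3}$$

### 2.2 Seq2Seq Forecasting

A forecaster $q\in\mathcal Q$ maps an input and a lead time to a quantile function. A *task* is a pair $j=(i,t)\in[m]\times[\tau]$ of a series and a lead time. The superscript $-$ refers to the training origin $T-\tau$, and $+$ to the test origin $T$. Thus the targets are $Z_j^-=Z_{i,T-\tau+t}$ and $Z_j^+=Z_{i,T+t}$. We write $\mathcal D^\pm$ for the inputs (past values and covariates) at the two origins, and $q_j^\pm$ for the forecasts computed from the input of series $i$. Define

$$\hat{\mathcal L}(q)=\frac1{m\tau}\sum_jL(q_j^-,Z_j^-),\qquad \mathcal L^\pm(q)=\frac1{m\tau}\sum_j\mathbb E\big[L(q_j^\pm,Z_j^\pm)\mid\mathcal D^\pm\big],$$

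and $d_\pm^2(q,r)=\frac1{m\tau}\sum_jd^2(q_j^\pm,r_j^\pm)$.

Let $\hat q$ and $q^*$ minimize $\hat{\mathcal L}$ and $\mathcal L^+$ over $\mathcal Q$. The quantity bounded in (1) is $\mathcal E(\hat q)$, where

$$\mathcal E(q)=\mathcal L^+(q)-\mathcal L^+(q^*).$$

Let $q^{\rm true}$ collect the true conditional quantile functions of the test targets. By (2), $\mathcal L^+(q)$ equals $d_+^2(q,q^{\rm true})$ plus a term independent of $q$. The *approximation error* is $A=d_+^2(q^*,q^{\rm true})\le 2D$.

## 3 PAIRED QUANTILE FUNCTIONS (PQF)

After computing $\hat q$, we fit a second model that is rewarded for disagreeing with $\hat q$ on the test inputs:

$$\check q\in\underset{q\in\mathcal Q}{\operatorname{argmin}}\ \Big\{\hat{\mathcal L}(q)-\tfrac14d_+^2(q,\hat q)\Big\}.$$

The *paired quantile function* $\tilde q$ is defined, task by task, by

$$F_{\tilde q}=\tfrac12(F_{\hat q}+F_{\check q}).$$

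It never crosses, since it is the quantile function of a distribution. It has no tuning parameter and uses only data available at time $T$.

## 4 GENERALIZATION ERRORS

**Assumption 1.** Targets and forecasts take values in $[-D,D]$.

Park et al. (2022) bound only the targets. If a model has unbounded tails, we let $\mathcal Q$ be the clipped class. Clipping increases neither the CRPS nor the ordinary Rademacher complexity.

**Assumption 2.** The tasks split into blocks of size $N$ such that, given $\mathcal D^-$, the training targets within each block are independent.

Dependence between blocks is arbitrary. For independent series with any serial dependence, we take one block per lead time and $N=m$. The proof of (1) applies McDiarmid's inequality to all targets, which is the case $N=m\tau$. That proof also needs the two-sided discrepancy $\Delta=\sup_q|\mathcal L^+(q)-\mathcal L^-(q)|$, and we read (1) accordingly.

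### 4.1 Conditional Generalization Error

Fix $N$ tasks and their inputs. Write $q(\alpha)=(q_1(\alpha),\dots,q_N(\alpha))$, and let $\sigma$ be uniform on $\{-1,1\}^N$.

**Definition 1.** The *level average* of $\mathcal Q$ is the convex set

$$\bar{\mathcal Q}=\Big\{g\in\mathbb R^N:\ \langle v,g\rangle\le\int_0^1\sup_{q\in\mathcal Q}\langle v,q(\alpha)\rangle\,d\alpha\ \text{ for all }v\Big\}.$$

For $\lambda\ge0$, its *offset complexity* is

$$\mathfrak R_N^\lambda(\mathcal Q)=\frac1N\,\mathbb E_\sigma\sup_{u\in\bar{\mathcal Q}-\bar{\mathcal Q}}\Big\{\langle\sigma,u\rangle-\frac\lambda D\|u\|_2^2\Big\}.$$

This is the complexity used to analyze scalar least squares over $\bar{\mathcal Q}$. If every vector $q(\alpha)$ lies in a closed convex set $\mathcal G$, then $\bar{\mathcal Q}\subseteq\mathcal G$, however $q$ varies with $\alpha$. Also $\mathfrak R_N^\lambda\le2\mathfrak R_N$, where

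$$\mathfrak R_N(\mathcal Q)=\frac1N\int_0^1\mathbb E_\sigma\sup_q\langle\sigma,q(\alpha)\rangle\,d\alpha$$

is the ordinary complexity averaged over levels.

**Lemma 1.** *Let $\varphi_{j,\alpha}:[-D,D]\to\mathbb R$ be $\ell$-Lipschitz, bounded and measurable in $\alpha$. For every $r\in\mathcal Q$ and $\lambda\ge0$,*

$$\mathbb E_\sigma\sup_{q\in\mathcal Q}\frac1N\sum_{j=1}^N\Big[\sigma_j\int_0^1\varphi_{j,\alpha}(q_j(\alpha))\,d\alpha-2\ell\lambda\,d^2(q_j,r_j)\Big]\le\ell\,\mathfrak R_N^\lambda(\mathcal Q).$$

The CRPS has this form with $\ell=2$. At $\lambda=0$, this is the usual contraction step behind (1). For $\lambda>0$, a Cramér offset between distributions becomes a Euclidean offset between scalar predictions.

**Definition 2.** Let $q^\circ$ minimize $\mathcal L^-$, and let $\gamma=\mathcal L^+-\mathcal L^-$. The *offset discrepancy* is

$$\Delta^\lambda=\sup_{q\in\mathcal Q}\Big\{|\gamma(q)-\gamma(q^\circ)|+\lambda d_-^2(q,q^\circ)-2\lambda d_+^2(q,q^\circ)\Big\}.$$

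**Theorem 1.** *Let Assumptions 1 and 2 hold, and fix $0<\lambda\le1/112$ and $\delta\in(0,1)$. Fix any cover $\mathcal Q=\mathcal Q_1\cup\dots\cup\mathcal Q_M$, for instance $M=1$. Let $\mathfrak R^\lambda$ be the largest value of $\mathfrak R_N^\lambda(\mathcal Q_k)$ over $k$ and over the blocks of training inputs. Put*

$$B=\Delta^\lambda+C\,\mathfrak R^\lambda+\frac{CD\log(2M/\delta)}{\lambda N}.$$

*With probability at least $1-\delta$ given $\mathcal D^-$,*

$$\mathcal E(\tilde q)\le2B\qquad\text{and}\qquad\mathcal E(\hat q)\le3B+24\lambda A.$$

Theorem 1 contains (1) up to constants, for both forecasters. To see this, use $\Delta^\lambda\le2\Delta+2\lambda D$, $\mathfrak R_N^\lambda\le2\mathfrak R_N$ and $A\le2D$, and take $M=1$ and $\lambda=\sqrt{\log(2/\delta)/N}$. If this value exceeds $1/112$, the trivial bound $\mathcal E\le2D$ suffices.

For constant $\lambda$, the complexity is localized and the confidence term is of order $1/N$. The discrepancy can also become quadratic. Suppose each forecaster gives the same forecasts at both origins, while the target laws move by a root mean square Cramér distance $\eta$. Then (2) gives $|\gamma(q)-\gamma(q^\circ)|\le2\eta\,d_+(q,q^\circ)$. Hence $\Delta^\lambda\le\eta^2/\lambda$, whereas $\Delta$ is generally linear in $\eta$.

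### 4.2 Generalization Error for Independent Series

Both discrepancies depend on the realized inputs, so neither need vanish under stationarity. The next result removes them.

Suppose the forecasters read a context with the same format at both origins, such as a window of fixed length. Let $P_j^\pm$ be the joint law of the context and target of task $j$, and set

$$H^2=\frac1{m\tau}\sum_j\int\Big(\sqrt{dP_j^+}-\sqrt{dP_j^-}\Big)^2.$$

**Theorem 2.** *Let Assumption 1 hold, and let the series, with their covariates, be independent. Fix a cover as above, $\delta\in(0,1)$ and $0<\lambda\le1/672$. Let $\bar{\mathfrak R}^\lambda$ be the largest value of $\mathbb E\,\mathfrak R_m^\lambda(\mathcal Q_k)$ over $k$, the lead times and the two origins. With probability at least $1-\delta$,*

$$\mathcal E(\tilde q)\le C\Big(\frac{DH^2}\lambda+\bar{\mathfrak R}^\lambda+\frac{D\log(2M/\delta)}{\lambda m}\Big).$$

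*The same holds for $\hat q$ after adding $C\lambda A$.*

The series may have different laws and need not be mixing. If each is stationary, then $H=0$. The benchmark $q^*$ is still the best model for the realized test inputs.

**Corollary 1.** *In the setting of Theorem 2, suppose every forecaster has the form*

$$q^t(\alpha\mid x)=g^t_\omega(\alpha,x)+\langle\beta_t(\alpha),h^t_\omega(x)\rangle,\qquad\omega\in[0,1]^W,\quad\beta_t(\alpha)\in\mathbb R^p.$$

*Assume the right side is $\Lambda(\alpha)$-Lipschitz in $\omega$ for $\|\cdot\|_\infty$, uniformly in $x$, $t$ and the admissible $\beta$. Let $\bar\Lambda=\int_0^1\Lambda<\infty$. With probability at least $1-\delta$,*

$$\mathcal E(\tilde q)\le CD\Big(H^2+\frac{p+W\log(2+m\bar\Lambda/D)+\log(2/\delta)}m\Big).$$

The curves $\beta_t$ need no smoothness. An output layer with $K$ knots has $pK\tau$ coefficients but contributes only $p$. The case $p=0$ covers clipped IQF networks with bounded inputs and weights and Lipschitz activations. Their exponential tails give $\Lambda(\alpha)=O(\log\frac1{\alpha(1-\alpha)})$, which is integrable.

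### 4.3 Lower Bounds

Let $\mathcal G\subseteq[-D,D]^m$ be any closed convex set containing the constant vectors $\pm D\mathbf 1$. For example, $\mathcal G$ may be a convex function class evaluated at any fixed covariates. Let $\mathcal Q(\mathcal G)$ contain all non-crossing forecasters that depend only on the series index and satisfy $q(\alpha)\in\mathcal G$ for all $\alpha$. Its level average is exactly $\mathcal G$.

Consider independent series that are zero before the training window, constant on it, and constant on the test window. The two values of series $i$ are independent with a common law $P_i$. Here $N=m$ and $\Delta^\lambda=H=0$. Let $\mathcal M(\mathcal G)$ be the minimax value of $\mathbb E\,\mathcal E$ over all forecasting procedures and all laws $(P_i)$ on $[-D,D]$.

**Theorem 3.** *For every such $\mathcal G$,*

$$\frac{c\,\mathfrak R_m^1(\mathcal Q(\mathcal G))}{\log(em)}\le\mathcal M(\mathcal G)\le C\,\mathfrak R_m^1(\mathcal Q(\mathcal G)).$$

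*If $\mathcal G$ is the intersection of the cube with any $p$-dimensional subspace containing $\mathbf 1$, then $cDp/m\le\mathcal M(\mathcal G)\le CDp/m$. Both lower bounds hold even when $q^{\rm true}\in\mathcal Q(\mathcal G)$.*

The other terms of Theorem 2, and the step outside $\mathcal Q$, are also needed.

**Proposition 1.** *In this model, each of the following holds for every procedure under some law.*

1. *For $\delta\le1/8$, we have $\mathcal E\ge cD\min\{1,\log(1/\delta)/m\}$ with probability at least $\delta$.*
2. *If the test law may change subject to $H\le h\le1$, then $\mathcal E\ge Dh^2/2$ with probability at least $1/2$.*
3. *Take instead the class of constant point forecasts, for which $\mathfrak R_m^\lambda\le D/(4\lambda m)$. If the procedure takes values in this class, then $\mathcal E\ge D/(2\sqrt m)$ with probability at least $0.1$.*

These bounds do not depend on $\tau$. Hence $N=m$ cannot be replaced by $m\tau$ without restricting serial dependence.

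## 5 DISCUSSION

We bounded the error of learning a whole conditional quantile function by the offset complexity of one scalar problem. Averaging over levels supplies the curvature that a single quantile loss lacks. The results concern bounded forecasts and exact minimizers, and they do not address the cost of optimization. We also leave open whether the logarithmic gap in Theorem 3 is necessary for some convex sets.

# Supplementary Material

## A Proofs of Generalization Errors

Lemmas 1 and 3 are proved for finite classes. The general case follows by increasing limits, since $\mathfrak R_N^\lambda$ is monotone in the class. The set $\bar{\mathcal Q}-\bar{\mathcal Q}$ is convex and contains $0$, so replacing $u$ by $u/a$ gives

$$\mathfrak R_N^{\lambda/a}\le a\,\mathfrak R_N^\lambda\qquad(a\ge1).\tag{4}$$

### A.1 Proof of Lemma 1

For a quantile function $r$, define

$$\Psi_r(\alpha,y)=2\int_{r(\alpha)}^y(F_r(s)-\alpha)\,ds.$$

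This function is 2-Lipschitz in $y$ and vanishes at $y=r(\alpha)$.

**Lemma 2.** *For every quantile function $q$, we have $\int_0^1\Psi_r(\alpha,q(\alpha))\,d\alpha=d^2(q,r)$. For every measurable $y:(0,1)\to[-D,D]$, monotone or not,*

$$\int_0^1\Psi_r(\alpha,y(\alpha))\,d\alpha\ge\frac1{2D}\Big(\int_0^1(y-r)\,d\alpha\Big)^2.$$

*Proof.* We have $F_r(s)\ge\alpha$ when $s\ge r(\alpha)$, and $F_r(s)\le\alpha$ otherwise. With $S_s=\{\alpha:y(\alpha)\le s\}$, Fubini's theorem therefore gives

$$\int_0^1\Psi_r(\alpha,y(\alpha))\,d\alpha=\int_{-D}^D\int_{S_s\triangle(0,F_r(s))}2|\alpha-F_r(s)|\,d\alpha\,ds.$$

Put $a_s=|S_s|-F_r(s)$. The symmetric difference has measure at least $|a_s|$ on one side of $F_r(s)$, so the inner integral is at least $a_s^2$. Equality holds when $S_s$ is an initial interval, which proves the first claim. The second follows from Cauchy–Schwarz and $\int a_s\,ds=\int(r-y)\,d\alpha$. ∎

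We also use the contraction inequality with an arbitrary additive term $b(q)$ (Meir and Zhang, 2003). For $\ell$-Lipschitz $\varphi_j$ and real $y_j(q)$,

$$\mathbb E\max_q\Big[b(q)+\sum_j\sigma_j\varphi_j(y_j(q))\Big]\le\mathbb E\max_q\Big[b(q)+\ell\sum_j\sigma_jy_j(q)\Big].\tag{5}$$

*Proof of Lemma 1.* Use Lemma 2 to write $d^2(q_j,r_j)$ as an integral over $\alpha$, and move the maximum inside the integral. Apply (5) at each level, and subtract the mean-zero term $\ell\langle\sigma,r(\alpha)\rangle$. The left side of Lemma 1 is then at most

$$\frac\ell N\,\mathbb E_\sigma\int_0^1\max_q\Big[\langle\sigma,q(\alpha)-r(\alpha)\rangle-2\lambda\sum_j\Psi_{r_j}(\alpha,q_j(\alpha))\Big]d\alpha.$$

The same signs are used at every level. Fix them, and let $y(\alpha)=q^\alpha(\alpha)$, where $q^\alpha$ is the first maximizer at level $\alpha$. This curve is measurable, although it may cross.

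By Definition 1, both $\int y$ and $\int r$ lie in $\bar{\mathcal Q}$. Thus $u=\int(y-r)\,d\alpha$ lies in $\bar{\mathcal Q}-\bar{\mathcal Q}$. The second part of Lemma 2, applied to each coordinate, bounds the displayed integral by $\langle\sigma,u\rangle-\frac\lambda D\|u\|_2^2$. ∎

### A.2 Proof of Theorem 1

**Lemma 3.** *Let $(\zeta_j)$ be random elements that are independent within each block. Suppose $\zeta_j$ determines the input of task $j$ and 2-Lipschitz functions $\varphi_{j,\alpha}$. Fix $r\in\mathcal Q$ and $\lambda\in(0,1]$, and put*

$$f_j(q)=\int_0^1\big[\varphi_{j,\alpha}(q_j(\alpha))-\varphi_{j,\alpha}(r_j(\alpha))\big]d\alpha.$$

*Let $\mathfrak R$ be the largest value of $\mathbb E\,\mathfrak R_N^\lambda(\mathcal Q_k)$ over $k$ and the blocks. With probability at least $1-\delta$, all $q\in\mathcal Q$ satisfy*

$$\Big|\frac1{m\tau}\sum_j\big(f_j(q)-\mathbb Ef_j(q)\big)\Big|\le\frac\lambda{m\tau}\sum_j\mathbb E\,d^2(q_j,r_j)+C\mathfrak R+\frac{CD\log(2M/\delta)}{\lambda N}.$$

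*Proof.* By (3),

$$|f_j(q)|\le4D,\qquad f_j(q)^2\le8D\,d^2(q_j,r_j).\tag{6}$$

First consider one block. With sums over that block, write

$$G(q)=\frac1N\sum_j(f_j(q)-\mathbb Ef_j(q)),\qquad V(q,q')=\frac1N\sum_j\mathbb E\,d^2(q_j,q'_j).$$

Let $r'$ minimize $V(\cdot,r)$ over $\mathcal Q_k$. For $q\in\mathcal Q_k$, we have $V(r',r)\le V(q,r)$ and $V(q,r')\le4V(q,r)$.

*Step 1: expectation.* Set $\mu=\lambda/64$, $v_j=d^2(q_j,r'_j)$ and $g_j=\pm(f_j(q)-f_j(r'))+\mu v_j$. Then

$$\pm(G(q)-G(r'))-2\mu V(q,r')=\frac1N\sum_j\big[g_j-\mathbb Eg_j-\mu(v_j+\mathbb Ev_j)\big].$$

By Jensen's inequality, replacing the expectations by an independent copy can only increase the expected maximum over $\mathcal Q_k$. Exchanging $\zeta_j$ with its copy changes the sign of the difference and preserves the offset. The expected maximum is therefore at most

$$2\,\mathbb E\max_{q\in\mathcal Q_k}\frac1N\sum_j(\sigma_jg_j-\mu v_j)\le8\,\mathbb E\,\mathfrak R_N^{\mu/8}(\mathcal Q_k)\le C\mathfrak R.$$

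The first inequality is Lemma 1 with $\ell=4$, which applies because Lemma 2 writes $v_j$ as an integral of 2-Lipschitz functions. The second is (4). Both signed maxima are non-negative, so their sum bounds the version with absolute values.

Next, (6) gives $\mathbb EG(r')^2\le8DV(r',r)/N$. Using $(a-b)_+\le a^2/(4b)$, we get

$$\mathbb E\big[|G(r')|-\tfrac\lambda8V(r',r)\big]_+\le\frac{16D}{\lambda N}.$$

This also holds if $V(r',r)=0$, since then $G(r')=0$ almost surely. Adding the two estimates gives

$$\mathbb E\max_{q\in\mathcal Q_k}\big[|G(q)|-\tfrac\lambda4V(q,r)\big]_+\le U:=C\Big(\mathfrak R+\frac D{\lambda N}\Big).\tag{7}$$

*Step 2: concentration.* We use the following consequence of Klein and Rio (2005, Theorem 1.1). Let $S$ be a countable supremum of sums of independent centered terms bounded by $b$, where each sum has variance at most $v$. Then $S\le2\mathbb ES+\sqrt{2vx}+4bx$ with probability at least $1-e^{-x}$.

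For $a>0$, take

$$S=\max_{q\in\mathcal Q_k}\frac{a\,|G(q)|}{a+\lambda V(q,r)}.$$

By (7), $\mathbb ES\le a/4+U$. By (6), we may take $b=8D/N$ and $v=2Da/(\lambda N)$. Hence, with probability at least $1-e^{-x}$,

$$S\le\frac{3a}4+2U+\frac{36Dx}{\lambda N}.$$

Choosing $a=8U+144Dx/(\lambda N)$ gives $S\le a$. Equivalently, $|G(q)|\le a+\lambda V(q,r)$ on $\mathcal Q_k$.

*Step 3: subclasses and blocks.* For each block define

$$X=\Big[\frac{\lambda N}{144D}\Big(\max_{q\in\mathcal Q}\{|G(q)|-\lambda V(q,r)\}-8U\Big)-\log M\Big]_+.$$

A union bound over $k$ gives $\Pr(X>x)\le e^{-x}$, so $\mathbb Ee^{X/2}\le2$. By convexity, the average of $X$ over the blocks satisfies the same moment bound, whatever their dependence. This average is thus at most $2\log(2/\delta)$ with probability at least $1-\delta$. Averaging the block inequalities finishes the proof. ∎

The next lemma is deterministic. Write $\xi=\mathcal L^+-\hat{\mathcal L}$.

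**Lemma 4.** *Let $q^\circ\in\mathcal Q$, $B\ge0$ and $0\le\epsilon\le1/56$. Suppose all $q\in\mathcal Q$ satisfy*

$$\max\big\{|\xi(q)-\xi(q^\circ)|,\ \mathcal L^+(q^\circ)-\mathcal L^+(q)\big\}\le B+\epsilon\,d_+^2(q,q^\circ).\tag{8}$$

*Then $\mathcal E(\tilde q)\le2B$ and $\mathcal E(\hat q)\le3B+12\epsilon A$.*

*Proof.* Put $a=d_+^2(\hat q,q^\circ)$, $a^*=d_+^2(\hat q,q^*)$ and $b=d_+^2(\hat q,\check q)$. The parallelogram identity in (2) gives

$$\mathcal L^+(\tilde q)=\tfrac12\mathcal L^+(\hat q)+\tfrac12\mathcal L^+(\check q)-\tfrac b4.$$

For any $r\in\mathcal Q$, the two fits satisfy $\hat{\mathcal L}(\hat q)\le\hat{\mathcal L}(r)$ and $\hat{\mathcal L}(\check q)\le\hat{\mathcal L}(r)+\frac14(b-d_+^2(\hat q,r))$. Therefore

$$\mathcal L^+(\tilde q)-\mathcal L^+(r)\le\tfrac12\xi(\hat q)+\tfrac12\xi(\check q)-\xi(r)-\tfrac18\big(b+d_+^2(\hat q,r)\big).$$

Apply this with $r=q^*$, and again with $r=q^\circ$, adding $\mathcal E(q^\circ)$ in the second case. Use (8) together with $d_+^2(\check q,q^\circ)\le2a+2b$ and $d_+^2(q^*,q^\circ)\le2a+2a^*$. The average of the two resulting bounds is

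$$\mathcal E(\tilde q)\le2B+\epsilon\big(\tfrac72a+b+2a^*\big)-\tfrac b8-\tfrac1{16}(a+a^*)\le2B.$$

For ERM, the identity $d_+^2(q,q^{\rm true})=A+\mathcal E(q)$ implies $d_+^2(q,r)\le4A+2\mathcal E(q)+2\mathcal E(r)$. Set $B'=B+4\epsilon A$. Taking $q=q^*$ in (8) gives $\mathcal E(q^\circ)\le B'+2\epsilon\mathcal E(q^\circ)$, so $\mathcal E(q^\circ)\le2B'$. Finally,

$$\mathcal E(\hat q)\le\xi(\hat q)-\xi(q^*)\le2B'+2\epsilon\mathcal E(\hat q)+4\epsilon\mathcal E(q^\circ),$$

which yields $\mathcal E(\hat q)\le3B'$. ∎

*Proof of Theorem 1.* Condition on $\mathcal D^-$, which fixes the minimizer $q^\circ$ of $\mathcal L^-$. Apply Lemma 3 with $r=q^\circ$ and $\varphi_{j,\alpha}(y)=2\rho_\alpha(Z_j^--y)$. Since $\xi=\gamma+(\mathcal L^--\hat{\mathcal L})$, Definition 2 gives

$$|\xi(q)-\xi(q^\circ)|\le B+2\lambda d_+^2(q,q^\circ).$$

By the choice of $q^\circ$, also

$$\mathcal L^+(q^\circ)-\mathcal L^+(q)\le\gamma(q^\circ)-\gamma(q)\le\Delta^\lambda+2\lambda d_+^2(q,q^\circ).$$

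Lemma 4 with $\epsilon=2\lambda$ completes the proof. ∎

### A.3 Proof of Theorem 2

Now let $q^\circ$ minimize the deterministic function $\mathbb E\mathcal L^+$. For $q\in\mathcal Q$, put

$$R^\pm=\mathbb E[\mathcal L^\pm(q)-\mathcal L^\pm(q^\circ)],\qquad V^\pm=\mathbb E\,d_\pm^2(q,q^\circ).$$

Let $\Gamma$ be the right side of Theorem 2, with a sufficiently large constant. Apply Lemma 3 three times, with $\zeta_{(i,t)}$ the whole series $i$, one block per lead time, $r=q^\circ$ and confidence $\delta/3$. Use, in turn, the 2-Lipschitz functions

$$2\rho_\alpha(Z_j^--y),\qquad\mathbb E[2\rho_\alpha(Z_j^+-y)\mid\mathcal D^+],\qquad\Psi_{(q^\circ)_j^+}(\alpha,y).$$

By independence, the second depends only on series $i$. With probability at least $1-\delta$, all $q$ satisfy

$$\begin{aligned}|\hat{\mathcal L}(q)-\hat{\mathcal L}(q^\circ)-R^-|&\le\lambda V^-+\Gamma,\\|\mathcal L^+(q)-\mathcal L^+(q^\circ)-R^+|&\le\lambda V^++\Gamma,\\|d_+^2(q,q^\circ)-V^+|&\le\lambda V^++\Gamma.\end{aligned}\tag{9}$$

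We next compare the two origins. For task $j$, let $v$ be the squared Cramér distance between $q$ and $q^\circ$, as a function of the context. Let $f$ be either $v$ or their CRPS difference. In both cases $f^2\le8Dv$. Writing $H_j^2$ for the $j$th integral in $H^2$, Cauchy–Schwarz gives

$$|P_j^+f-P_j^-f|\le H_j\sqrt{2(P_j^+f^2+P_j^-f^2)}\le\lambda(P_j^+v+P_j^-v)+\frac{4DH_j^2}\lambda.$$

Thus both $|R^+-R^-|$ and $|V^+-V^-|$ are at most $\lambda(V^++V^-)+\Gamma$. It follows that $V^-\le2V^++2\Gamma$. The last line of (9) gives $V^+\le2d_+^2(q,q^\circ)+2\Gamma$. Hence

$$|\xi(q)-\xi(q^\circ)|\le2\lambda(V^++V^-)+3\Gamma\le12\lambda\,d_+^2(q,q^\circ)+5\Gamma.$$

Since $R^+\ge0$, the second line of (9) bounds $\mathcal L^+(q^\circ)-\mathcal L^+(q)$ by the same quantity. Apply Lemma 4 with $\epsilon=12\lambda$ and $B=5\Gamma$. ∎

### A.4 Proof of Corollary 1

Split $[0,1]^W$ into $M\le(2+m\bar\Lambda/D)^W$ cubes of side at most $D/(m\bar\Lambda)$, and split $\mathcal Q$ accordingly. Fix a cube, a point $\omega_0$ in it, a lead time and $m$ inputs. Let $\Pi$ be the orthogonal projection onto the span in $\mathbb R^m$ of the $p$ features $h^t_{\omega_0}$.

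At level $\alpha$, the difference of two members of $\mathcal Q_k$ is within $2D\Lambda(\alpha)/(m\bar\Lambda)$ of this span in $\|\cdot\|_\infty$. Integrating over $\alpha$, every $u\in\bar{\mathcal Q}_k-\bar{\mathcal Q}_k$ satisfies

$$\langle\sigma-\Pi\sigma,u\rangle\le\frac{2D}m\|\sigma-\Pi\sigma\|_1\le2D.$$

Also $\langle\Pi\sigma,u\rangle-\frac\lambda D\|u\|_2^2\le\frac D{4\lambda}\|\Pi\sigma\|_2^2$, and $\mathbb E\|\Pi\sigma\|_2^2\le p$. Therefore

$$\mathfrak R_m^\lambda(\mathcal Q_k)\le\frac{Dp}{4\lambda m}+\frac{2D}m,\tag{10}$$

where the last term is absent when $W=0$. Apply Theorem 2 with $\lambda=1/672$. ∎

## B Proofs of Lower Bounds

By scaling, take $D=1$. We use two standard testing inequalities (Tsybakov, 2009, Chapter 2).

- Any test between $P$ and $P'$ has maximal error probability at least $\frac14e^{-\mathrm{KL}(P,P')}$.
- If $n$ laws with pairwise divergences at most $K$ can be identified with error probability at most $1/2$, then $\frac12\log n\le K+\log2$ (Fano's inequality).

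### B.1 Proof of Proposition 1

Give every series the law $P^\epsilon$ with mass $(1\pm\epsilon)/2$ at $\pm1$. The corresponding forecaster belongs to $\mathcal Q(\mathcal G)$. We have $d^2(P^\epsilon,P^{-\epsilon})=2\epsilon^2$, so no forecast has error below $\epsilon^2/2$ under both laws. For $0<\epsilon\le1/2$,

$$\mathrm{KL}(P^\epsilon,P^{-\epsilon})=\epsilon\log\frac{1+\epsilon}{1-\epsilon}\le3\epsilon^2.$$

For part 1, apply the two-point inequality with $\epsilon^2=\min\{\frac14,\frac1{3m}\log\frac1{4\delta}\}$.

For part 2, use the training law $P^0$ and the test laws $P^{\pm h}$. Then $H^2\le h^2$, and the observations have the same law in both cases.

For part 3, the complexity bound is (10) with $p=1$ and $W=0$. The point forecast $\theta\in[-1,1]$ has error $\epsilon(1\mp\theta)$ under $P^{\pm\epsilon}$, so a wrong sign costs at least $\epsilon$. Take $\epsilon=1/(2\sqrt m)$ and note that $\frac14e^{-3/4}>0.1$. ∎

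### B.2 Proof of Theorem 3

Taking $u=(\sum_i\sigma_i)\mathbf 1/(2m)$ shows that $\mathfrak R_m^1\ge1/(4m)$. The upper bounds now follow by integrating the tail in Theorem 1 and using (4) and (10).

For the lower bounds, let $\mathcal M$ be the minimax error over laws with $q^{\rm true}\in\mathcal Q(\mathcal G)$. For these laws $\mathcal E(q)=d_+^2(q,q^{\rm true})$. Section B.1 gives $m\mathcal M\ge c$. Put $\kappa=C_1m\mathcal M$, with $C_1$ a large universal constant, so that $\kappa\ge1$. For $s>0$, define

$$\phi_s(v)=\min\{|v|,v^2/s\},\qquad\Phi_s(u)=\sum_{i=1}^m\phi_s(u_i).$$

The function $\sqrt{\phi_s}$ is increasing and concave on $[0,\infty)$ and vanishes at $0$. Hence $\sqrt{\Phi_s(g-g')}$ is a metric.

**Lemma 5.** *If $S\subseteq\mathcal G$ satisfies $\kappa<\Phi_s(g-g')\le8\kappa$ for all distinct $g,g'\in S$, then $\log|S|\le C\kappa\max\{1,1/s\}$.*

*Proof.* For $s\ge2$, we have $\Phi_s=\|\cdot\|_2^2/s$ on $\mathcal G-\mathcal G$. Replacing $S$ by $\sqrt{2/s}\,S\subseteq\mathcal G$ reduces this case to $s=2$. So assume $s\le2$.

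*The family of laws.* Let $Y$ have density proportional to $e^{-|y|/s}$ on $[-1,1]$. This density is at least $1/(3s)$ on $[-s/4,s/4]$. For $|u|\le1$, the map

$$\psi_u(y)=y+u(1-y^2)/4$$

is a bijection of $[-1,1]$ with derivative in $[1/2,3/2]$. Let $P_u$ be the law of $\psi_u(Y)$, with distribution function $F_u$ and density $p_u$.

For $g\in\mathcal G$, give series $i$ the law $P_{g_i}$. At each level, the vector of quantiles is $y\mathbf 1+\frac{1-y^2}4g$, where $y$ is the quantile of $Y$. This is a convex combination of $\operatorname{sign}(y)\mathbf 1$, $g$ and $0$. Hence $q^{\rm true}\in\mathcal Q(\mathcal G)$.

*Divergence.* With $y=\psi_u^{-1}(z)$,

$$\log p_u(z)=-|y|/s-\log(1-uy/2)+\text{const}.$$

Since $|\partial_uy|\le1/2$, this is Lipschitz in $u$ with constant $\frac1{2s}+\frac32\le\frac4s$. A log-likelihood ratio bounded in absolute value by $a$ gives $\mathrm{KL}\le\min\{a,a^2/2\}$, the second bound by Hoeffding's lemma. Therefore

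$$\mathrm{KL}(P_u,P_{u'})\le8\phi_s(u-u')/s.\tag{11}$$

*Separation.* Let $v=u-u'>0$. Suppose first that $v\le s$, and take $z=\psi_u(y)$ with $y\in[-s/4,0]$. Then $z-\psi_{u'}(y)\ge3v/16$, so $\psi_{u'}^{-1}(z)\ge y+v/8$. Thus $F_{u'}-F_u\ge v/(24s)$ on an interval of length at least $s/8$.

If instead $v>s$, take $z\in[u/4-v/8,\,u/4]$. Then $F_u(z)\le1/2$ and $\psi_{u'}^{-1}(z)\ge s/12$, so $F_{u'}(z)-F_u(z)\ge1/36$. In both cases,

$$d^2(P_u,P_{u'})\ge c_0\,\phi_s(u-u')\tag{12}$$

for a universal $c_0>0$.

*Testing.* Take a procedure with worst-case expected error at most $2\mathcal M$, and select the element of $S$ whose forecaster is nearest in $d_+$. By (12), a mistake implies $\mathcal E\ge c_0\kappa/(4m)$. By Markov's inequality, this has probability at most $1/2$ once $C_1\ge16/c_0$. Fano's inequality and (11) give $\frac12\log|S|\le64\kappa/s+\log2$. ∎

**Nested partitions.** Call a subset of $\mathcal G$ an *$s$-cell* if $\Phi_s(g-g')\le4\kappa$ for all its points $g,g'$. Since $\Phi_s\le2\Phi_{2s}$, Lemma 5 applies to any subset of a $2s$-cell with pairwise $\Phi_s>\kappa$. Take a maximal such subset and assign each point to its nearest center. This shows that

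$$\text{every $2s$-cell splits into at most }\exp\big(C\kappa\max\{1,1/s\}\big)\text{ $s$-cells.}\tag{13}$$

Let $J=\lceil\log_2(4m)\rceil$. The set $\mathcal G$ is a $2^J$-cell. Iterating (13) gives nested partitions $\mathcal A_l$ of $\mathcal G$ into $2^{-l}$-cells, for $-J\le l\le J$, with

$$\log|\mathcal A_l|\le C\kappa(J+2^l).$$

Fix a representative of each cell, and let $\pi_lg$ be that of the cell of $\mathcal A_l$ containing $g$.

**Chaining.** Let $0\le l\le J$ and $s=2^{-l}$. The link $u=\pi_lg-\pi_{l-1}g$ takes at most $|\mathcal A_l|$ values and satisfies $\Phi_s(u)\le8\kappa$. Since $\log\cosh(v/s)\le\phi_s(v)/s$, we have $\mathbb Ee^{\langle\sigma,u\rangle/s}\le e^{8\kappa/s}$. Hence

$$\mathbb E\max_u\langle\sigma,u\rangle\le s\log|\mathcal A_l|+8\kappa\le C\kappa(J2^{-l}+1).$$

The inequality $|v|\le\phi_s(v)+s$ gives $\|g-\pi_Jg\|_1\le4\kappa+1$. Summing over $l$,

$$\mathbb E\sup_g\langle\sigma,g-\pi_{-1}g\rangle\le C\kappa J.$$

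For $g,g'\in\mathcal G$, put $w=\pi_{-1}g-\pi_{-1}g'$. A 2-cell has squared Euclidean diameter at most $8\kappa$, so $\|g-g'\|_2^2\ge\frac12\|w\|_2^2-32\kappa$. Since $\mathbb E\exp(\langle\sigma,w\rangle-\frac12\|w\|_2^2)\le1$,

$$\mathbb E\max_w\big\{\langle\sigma,w\rangle-\tfrac12\|w\|_2^2\big\}\le2\log|\mathcal A_{-1}|\le C\kappa J.$$

Together these estimates give $m\,\mathfrak R_m^1\le C\kappa J\le Cm\mathcal M\log(em)$, which is the general lower bound.

**Subspaces.** Let $\Pi$ be the projection onto the subspace, and let $X\sim\mathcal N(0,\Pi)$. Šidák's inequality (1967) states that $\Pr(\|X\|_\infty\le1)\ge\prod_i\Pr(|X_i|\le1)$. Since $\Pr(|X_i|>1)\le\min\{\Pi_{ii},1/3\}$, the product is at least $e^{-2p}$. Chernoff's bound gives $\Pr(\|X\|_2^2>16p)\le2^{p/2}e^{-4p}$. So the set

$$S=\mathcal G\cap\{\|g\|_2^2\le16p\}$$

has probability at least $\frac12e^{-2p}$.

Bounding the Gaussian density by its maximum shows that a ball of squared radius $e^{-9}p$ has probability at most $e^{-4p}$. Thus at least $e^p$ such balls are needed to cover $S$.

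Suppose $16\kappa\le e^{-9}p$. The set $S$ is a $(16p/\kappa)$-cell. A universally bounded number of applications of (13), all at scales $s\ge2$, splits it into cells of squared diameter at most $e^{-9}p$. Hence $p\le C\kappa$. This conclusion is immediate if $16\kappa>e^{-9}p$. Therefore $\mathcal M\ge cp/m$. ∎
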